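# On the convergence and the regret of greedy allocation among several treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rule that gives each patient the treatment with the best least squares prediction, with no randomization or forced exploration after a fixed pilot stage. For $K$ treatments, $d$ normal covariates and generic parameters, we prove that the allocation converges almost surely to the optimal one if and only if $K\le d+1$, whether or not the regressions contain intercepts. Without intercepts there is a second threshold at $K=d/2+2$. Below it the expected regret is logarithmic. Between the two thresholds it grows polynomially, with exact exponent $(2K-d-4)/(K-2)$, except for one pair $(d,K)$ where we obtain this exponent only in the limit of small noise. With intercepts and $K\le d+1$, the regret is polylogarithmic almost surely but nearly linear in mean.

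**Keywords:** CARA procedures; contextual bandits; greedy allocation; incomplete learning; sequential allocations.

## 1. Introduction

Covariate-Adjusted Response-Adaptive (CARA) designs use the accumulating data of a trial to favour the treatment that seems best for the next patient [11, 15]. Their theory usually keeps the allocation probabilities positive, so that every treatment continues to be estimated. The greedy rule gives up this protection and always assigns the treatment that currently looks best. It is the extreme case of individual ethics, and any exploration must come from the variability of the patients themselves.

Baldi Antognini and Zagoraiou [2, Example 5.1] consider this rule for two treatments and one normal covariate. They observe that the random covariate leads to both treatments being explored, and derive the limiting allocation from their downcrossing theorem. The proof of that theorem passes from infinitely many assignments to consistency of the estimators. For least squares with adaptively selected regressors this step is not automatic [10]. Their example thus raises two questions: how many treatments can the covariates explore unaided, and at what cost to the patients?

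That covariates can make a myopic rule asymptotically optimal goes back to Woodroofe [14]. The closest result to ours is due to Bastani, Bayati and Khosravi [3]. They prove logarithmic expected regret for two treatments under a covariate diversity condition, which holds for centred normal regressors but not for regressors that include a constant. For more treatments they obtain logarithmic regret only with some probability. Other positive results give each treatment its own random context [7, 8], and Slivkins, Xu and Zuo [12] characterize success and failure for finite reward structures.

We answer both questions for any number of treatments that share a normal covariate vector. The mechanism is geometric. A treatment can be shut out when its estimated slope lies in the convex hull of the other estimated slopes. If $K\ge d+2$ this hull has an interior, and the exclusion can be permanent. If $K\le d+1$ the estimate can only come close to the hull. It falls within distance $\delta$ with probability of order $\delta^{d+2-K}$, and without intercepts it then waits about $\delta^{-(K-2)}$ patients for its next observation. The main work is to prove that the treatment does eventually recover and that, without intercepts, no other behaviour of the estimates is more costly.

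Section 2 fixes the notation and Section 3 treats almost sure convergence. Sections 4 and 5 deal with the expected regret without and with intercepts. Section 6 relates the results to bandit theory. The longer proofs are in the Appendix.

## 2. Notation

There are $K\ge2$ treatments. The covariates $Z_1,Z_2,\dots$ are i.i.d. $N(0,I_d)$ with $d\ge1$. Any nonsingular covariance reduces to this case by a linear change of variables. Patient $t$ receives treatment $T_t$ and responds with
$$Y_t=\theta_{T_t}\cdot X_t+\sigma\varepsilon_t,\qquad X_t=x(Z_t)\in\mathbb R^p,$$
where $\sigma>0$ and the $\varepsilon_t$ are independent standard normal errors. We consider two models:

- **(H)** without intercepts: $x(z)=z$ and $\theta_j=\beta_j$;
- **(I)** with intercepts: $x(z)=(1,z)$ and $\theta_j=(\mu_j,\beta_j)$.

We identify $a\in\mathbb R^p$ with the function $a(z)=a\cdot x(z)$, whose slope is $\nabla a$.

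The pilot stage provides positive definite design matrices $V_{j,0}$ and independent estimates $\hat\theta_{j,0}\sim N(\theta_j,\sigma^2V_{j,0}^{-1})$. All statements are conditional on the pilot covariates, so the $V_{j,0}$ are fixed. After $t$ further patients, let $\Im_t$ be the history and $\hat\theta_{j,t}$ the least squares estimate, and put
$$V_{j,t}=V_{j,0}+\sum_{s\le t:\,T_s=j}X_sX_s^\top,\qquad S_{j,t}=V_{j,t}(\hat\theta_{j,t}-\theta_j)=S_{j,0}+\sigma\sum_{s\le t:\,T_s=j}X_s\varepsilon_s .$$
The greedy rule is $T_{t+1}=\arg\max_j\hat\theta_{j,t}(Z_{t+1})$. Ties have probability zero.

Let $\pi_{nj}$ be the proportion of the first $n$ patients assigned to $j$, and let $\pi_j^*$ be the probability that $j$ maximizes $\theta_j(Z)$. The regret is
$$R_n=\sum_{t\le n}\Big\{\max_j\theta_j(Z_t)-\theta_{T_t}(Z_t)\Big\}.$$

When $T_{t+1}=j$, write $h_{t+1}=X_{t+1}^\top V_{j,t}^{-1}X_{t+1}$ for the leverage and $e_{t+1}=(\hat\theta_{j,t}-\theta_j)\cdot X_{t+1}$ for the prediction error. Then
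$$\hat\theta_{j,t+1}=\hat\theta_{j,t}+V_{j,t}^{-1}X_{t+1}\frac{\sigma\varepsilon_{t+1}-e_{t+1}}{1+h_{t+1}},\qquad \det V_{j,t+1}=(1+h_{t+1})\det V_{j,t}.\tag{2.1}$$
We use the self-normalized inequality [1, Theorem 1]: for each $j$ and $b>0$, with probability at least $1-e^{-b}$, for all $t$,
$$(S_{j,t}-S_{j,0})^\top V_{j,t}^{-1}(S_{j,t}-S_{j,0})\le\sigma^2\Big\{2b+\log\frac{\det V_{j,t}}{\det V_{j,0}}\Big\}.\tag{2.2}$$

The positive constants $c,C$ may change from line to line. They may depend on the model and the pilot design, but not on time.

## 3. Almost sure convergence of greedy designs

**Definition 3.1.** The parameter $\theta=(\theta_1,\dots,\theta_K)$ is in *general position* if any $\min(K,d+1)$ of the slopes $\beta_j$ are affinely independent.

This holds for Lebesgue-almost every $\theta$. For two treatments it means $\beta_1\ne\beta_2$.

**Theorem 3.1.**

(i) *Let $K\le d+1$. For every $\theta$ in general position in model (H), and for Lebesgue-almost every $\theta$ in model (I), almost surely*
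$$\hat\theta_{j,n}\to\theta_j\quad\text{and}\quad\pi_{nj}\to\pi_j^*\quad\text{for all }j,\qquad R_n=O(\log^2n).$$

(ii) *Let $K\ge d+2$ and let $\theta$ be in general position. In both models, with positive probability, a treatment with $\pi_j^*>0$ is never assigned after the pilot stage.*

*Proof.* See Appendix A.3. ∎

Note that the threshold does not depend on the size of the pilot stage. The next result shows how long a useful treatment can be excluded.

**Theorem 3.2.** *Let $\theta$ be in general position. There is a treatment $i$ with $\pi_i^*>0$ whose probability $q_n$ of being assigned to none of the first $n$ patients satisfies, for large $n$,*
$$q_n\ge\begin{cases}c,&K\ge d+2,\text{ either model},\\ c\,n^{-(d+2-K)/(K-2)},&5\le K\le d+1,\text{ model (H)},\\ c\,n^{-(d-2)/2-C\sigma^2},&4=K\le d+1,\text{ model (H)},\\ c\,(\log n)^{-(d+2-K)/2},&K\le d+1,\text{ model (I)},\end{cases}$$
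*where $C$ does not depend on $\sigma$. In each case $ER_n\ge cnq_n$ for large $n$.*

*Proof.* See Appendix A.2. ∎

We now develop the tool behind the positive results. For the rest of this section, let $K\le d+1$ and let $\theta$ be in general position. Each treatment $j$ is then strictly best on some closed ball $B_j\subset\mathbb R^d$. Fix $\rho\in(0,1)$ so small that, whenever $|a_j-\theta_j|\le\rho$ for all $j$, the slopes $\nabla a_j$ are affinely independent and $a_j>a_k$ on $B_j$ for all $k\ne j$.

The region assigned to a poorly estimated treatment depends on all the other poor estimates. We avoid this dependence by comparing the treatment only with the well estimated ones.

**Definition 3.2.** For a set $\mathcal L$ of treatments and $i\notin\mathcal L$, the *challenge region* of $i$ is
$$\Omega_{i,t}=\{z:\hat\theta_{i,t}(z)>\hat\theta_{k,t}(z)\text{ for all }k\in\mathcal L\}.$$

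Up to null sets,
$$\{T_{t+1}=i\}\subset\{Z_{t+1}\in\Omega_{i,t}\}\subset\{T_{t+1}\notin\mathcal L\}.\tag{3.1}$$
We show that a patient in the challenge region exposes the error in $\hat\theta_{i,t}$, however thin or remote the region is. The first step is an elementary small-ball bound for log-concave laws (compare [4]).

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^d$ be open, convex and nonempty, and let $z_0$ be the point of $\bar\Omega$ nearest to the origin. If $z\in\bar\Omega$ and $|z|^2\le|z_0|^2+1$, then for every affine function $e$ and every $s>0$,*
$$\Pr(|e(Z)|\le s\mid Z\in\Omega)\le C_d\,s/|e(z)|.$$

*Proof.* Let $A=\{y\in\Omega:|e(y)|\le s\}$ and $A_\tau=(1-\tau)A+\tau z\subset\bar\Omega$ for $0\le\tau\le1/2$. For $y\in\Omega$ we have $|(1-\tau)y+\tau z|^2\le|y|^2+1$, so $\Pr(Z\in A_\tau)\ge2^{-d-1}\Pr(Z\in A)$. On $A_\tau$ we have $|e-\tau e(z)|\le s$. Taking for $\tau$ the multiples of $3s/|e(z)|$ gives at least $|e(z)|/(6s)$ disjoint sets $A_\tau$. ∎

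**Lemma 3.2.** *Let $i\notin\mathcal L$ and $|a_k-\theta_k|\le\rho$ for $k\in\mathcal L\cup\{i\}$. Let $e\in\mathbb R^p\setminus\{0\}$, and suppose that $\Omega=\{z:a_i(z)+e(z)>a_k(z)\text{ for all }k\in\mathcal L\}$ is nonempty. Then*
$$\Pr(|e(Z)|\le s\mid Z\in\Omega)\le Cs/\min(1,|e|),$$
*where $C$ depends only on $\theta$.*

*Proof.* Call $z$ admissible if it satisfies the conditions of Lemma 3.1, and let $M$ be the supremum of $|e(z)|$ over admissible points. It suffices to show that $|e|\le CM$ whenever $M$ is below a small constant. This is clear if $\mathcal L$ is empty.

Otherwise the vectors $\nabla(a_i-a_k)$, $k\in\mathcal L$, are uniformly linearly independent. So there are $w,u\in\mathbb R^d$ of norm at most $C$ with
$$(a_i-a_k)(w)=0,\qquad\nabla(a_i-a_k)\cdot u=1\qquad(k\in\mathcal L).$$
All the functions $a_i+e-a_k$ have the same derivative $g=1+\nabla e\cdot u$ along $u$.

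If $g=0$, then $\bar\Omega$ contains the line $z_0+\mathbb Ru$, which must be orthogonal to $z_0$. Then $z_0+u/|u|$ is admissible and $2M\ge1/|u|$, which is excluded for small $M$.

Hence $g\ne0$. Put $b=-e(w)/g$ and $y=w+bu$. All the functions $a_i+e-a_k$ vanish at $y$, and $e(y)=-b$. Thus $\bar\Omega$ is a cone with apex $y$, and minimality of $z_0$ gives $z_0\perp y-z_0$. The points of the segment $[z_0,y]$ within distance one of $z_0$ are therefore admissible. Extrapolating along this segment,
$$|b|=|e(y)|\le3M(1+|y-z_0|)\le3M(1+|y|)\le CM(1+|b|).$$
For small $M$ this gives $|b|\le1$, and so $|z_0|\le|y|\le C$.

Consequently, if $v$ is a recession direction of $\bar\Omega$ with $|v|\le C$, then $z_0+cv$ is admissible and $|\nabla e\cdot v|\le CM$. One of $\pm u$ is such a direction, so $|\nabla e\cdot u|\le CM\le1/4$. If $\nabla e\ne0$, it follows that $u+c'\nabla e/|\nabla e|$ is also a recession direction, for a small constant $c'$. Hence $|\nabla e|\le CM$. Together with $|e(z_0)|\le M$ and $|z_0|\le C$, this gives $|e|\le CM$. ∎

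## 4. Greedy designs without intercepts

In model (H) we can bound the time needed to learn all the treatments. Put
$$\kappa=\frac{d+2-K}{K-2}\quad\text{if }K\ge4,\qquad\kappa=\infty\quad\text{if }K\le3.$$

**Theorem 4.1.** *In model (H), let $K\le d+1$ and let $\theta$ be in general position. There is $c>0$ such that, for every $\alpha<\kappa$,*
$$\Pr\Big(\min_j\lambda_{\min}(V_{j,n})<cn\Big)=O(n^{-\alpha}).$$

*Proof.* See Appendix A.1. ∎

By Theorem 3.2 the exponent $\kappa$ cannot be improved when $K\ge5$. The two theorems together determine the growth of the expected regret.

**Theorem 4.2.** *In model (H), let $\theta$ be in general position.*

(i) *If $K\le d+1$, and either $K\le3$ or $K<d/2+2$, then $ER_n=O(\log n)$.*

(ii) *If $K\ge4$ and $d/2+2\le K\le d+1$, with $(d,K)\ne(3,4)$, then*
$$\lim_{n\to\infty}\frac{\log ER_n}{\log n}=\frac{2K-d-4}{K-2}.$$
*For $(d,K)=(3,4)$, all limit points of this ratio lie in $[1/2-C\sigma^2,\,1/2]$, with $C$ independent of $\sigma$.*

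(iii) *If $K\ge d+2$, then $ER_n$ is of order $n$.*

*Proof.* Let $\eta_t=\max_j|\hat\theta_{j,t}-\theta_j|$. Treatment $j$ can be preferred to a better treatment $k$ only if $0<(\theta_k-\theta_j)\cdot X_{t+1}\le2\eta_t|X_{t+1}|$. The slopes are distinct, so integration against the normal density gives, in both models,
$$E[(R_{t+1}-R_t)^m\mid\Im_t]\le C\min(1,\eta_t^2),\qquad m=1,2.\tag{4.1}$$
If $\lambda_{\min}(V_{j,t})\ge ct$ for all $j$, then $\eta_t\le\max_j|S_{j,t}|/(ct)$. Also $E|S_{j,t}|^2\le Ct$. For $K\le d+1$, Theorem 4.1 therefore yields
$$E(R_{t+1}-R_t)=O(t^{-1}+t^{-\alpha})\qquad\text{for every }\alpha<\kappa.$$
In case (i), $\kappa>1$. In case (ii), $1-\kappa$ is the stated exponent. This proves the upper bounds, the one in (iii) being immediate from (4.1). The lower bounds follow from Theorem 3.2, or from $ER_n\ge ER_1>0$ when the exponent is zero. ∎

**Example 4.1.** With $d=10$ covariates the expected regret grows as follows, up to factors $n^{o(1)}$ for $7\le K\le11$.

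| $K$ | 2 to 6 | 7 | 8 | 9 | 10 | 11 | 12 or more |
|---|---|---|---|---|---|---|---|
| $ER_n$ | $O(\log n)$ | $n^0$ | $n^{1/3}$ | $n^{4/7}$ | $n^{3/4}$ | $n^{8/9}$ | $n$ |

For every $K\le11$, almost every realization of the trial has regret $O(\log^2n)$.

## 5. Greedy designs with intercepts

Intercepts leave the threshold for convergence unchanged, but greatly increase its cost. A treatment with an underestimated intercept may receive only patients from the far tail of the covariate distribution.

**Theorem 5.1.** *In model (I), let $K\le d+1$. For almost every $\theta$ we have $ER_n=o(n)$. For every $\theta$ in general position and all large $n$,*
$$ER_n\ge\frac{cn}{(\log n)^{(d+2-K)/2}}.$$

*Proof.* The first claim follows from Theorem 3.1, (4.1) and dominated convergence. The second is part of Theorem 3.2. ∎

**Example 5.1.** Take $K=2$ and $d=1$, as in [2, Example 5.1]. Theorem 3.1 confirms, for almost every parameter and with no assumption on the estimators, the limit stated there:
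$$\pi_{n1}\to1-\Phi\Big(\frac{\mu_2-\mu_1}{|\beta_1-\beta_2|}\Big)\qquad\text{a.s.},$$
where $\Phi$ is the standard normal distribution function. Nevertheless $ER_n\ge cn/\sqrt{\log n}$. Almost sure convergence to the ethical target thus gives very little protection in mean.

## 6. Greedy designs and bandit methods

Logarithmic regret is the benchmark for linear response bandits, and it is classically obtained by forced sampling [5]. Theorem 4.2 shows that in model (H) the covariates alone achieve it for up to about $d/2$ treatments, whereas the guarantee of [3] covers two. It also exhibits an intermediate regime, in which the greedy rule always learns but has polynomial expected regret. This contrasts with the alternative between logarithmic and linear regret found for finite structures in [12].

**Remark 6.1.** The proofs use the covariate density only through upper and lower bounds. They apply to any density lying between two positive multiples of the normal one, so symmetry plays no role.

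**Remark 6.2.** The results concern a fixed parameter and are not uniform near degenerate configurations. We have not determined the exact exponent for $(d,K)=(3,4)$, where the trap and the fluctuations of the other estimates have the same size $n^{-1/2}$. In model (I), we do not know whether convergence holds at every parameter in general position, or whether the power of $\log n$ in Theorem 5.1 is exact.

## Appendix

### A.1. Proof of Theorem 4.1

Here $X_t=Z_t$. Fix a large horizon $n$ and put $\ell=\log n$. The letter $L$ denotes a factor bounded by a fixed power of $\ell$, which may change from line to line. An event is *negligible* if its probability is $O(n^{-b})$ for every $b$.

By normal tail bounds, (2.2) and Hoeffding's inequality, the following hold for all $t\le n$ and all $j$, outside a negligible event:

- **(G1)** $|X_s|,|\varepsilon_s|\le\ell$ for $s\le t$, and $(\hat\theta_{j,t}-\theta_j)^\top V_{j,t}(\hat\theta_{j,t}-\theta_j)\le C\ell^2$.
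- **(G2)** $\sum_{s\in J}X_sX_s^\top\mathbf 1\{X_s\in B_j\}\succeq c|J|I_d$ for every interval $J\subset[1,t]$ with $|J|\ge\ell^2$.

Define the increasing sets
$$\mathcal L_t=\{j:\lambda_{\min}(V_{j,t})\ge\ell^3\}.$$
Under (G1) all estimates have norm at most $C\ell$, and those of the treatments in $\mathcal L_t$ are within $\rho$ of the truth. Call step $t+1$ *exploratory* if $T_{t+1}\notin\mathcal L_t$, and let $u_t$ be the probability of this given $\Im_t$. The set $\mathcal L_t$ changes only at exploratory steps. Challenge regions are taken relative to $\mathcal L_t$.

**Step 1: there are few exploratory steps.** We claim that, when (G1) holds at time $t$,
$$\Pr(h_{t+1}\ge c\ell^{-3}\mid\Im_t)\ge u_t/2.\tag{A.1}$$

Suppose first that $|\hat\theta_{i,t}-\theta_i|>\rho$ for every $i\notin\mathcal L_t$. Apply Lemma 3.2 with $a_i=\theta_i$, $a_k=\hat\theta_{k,t}$ and $e=\hat\theta_{i,t}-\theta_i$, and sum over $i$ using (3.1). An exploratory step with $|e_{t+1}|\le s$ has probability at most $Csu_t$, which is at most $u_t/2$ for a small constant $s$. By Cauchy–Schwarz, $e_{t+1}^2\le C\ell^2h_{t+1}$, and (A.1) follows.

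Otherwise some challenge region $\Omega_{i,t}$ contains $B_i$, so $u_t\ge c$. For $j\notin\mathcal L_t$ let $v_j$ be a unit eigenvector for the least eigenvalue of $V_{j,t}$. For a small constant $s$, the event $\min_j|v_j\cdot X_{t+1}|\le s$ has probability at most $u_t/2$. Any exploratory step outside this event has $h_{t+1}\ge s^2\ell^{-3}$. This proves (A.1).

By (2.1) and (G1), $\sum_{t\le n}\log(1+h_t)\le C\ell$. So at most $C\ell^4$ steps have $h_t\ge c\ell^{-3}$.

For adapted indicators $\chi_t$ with conditional means $p_t$, both $\exp\sum(p_t/2-\chi_t)$ and $\exp\sum(\chi_t-2p_t)$ are supermartingales. Outside a negligible event they stay below $\exp(\ell^2)$. Apply the first to the event in (A.1), and the second to the exploratory steps. We may then add, for all $t<n$:

- **(G3)** $\sum_{s\le t}u_s\le\ell^5$, and at most $\ell^5$ of the first $t$ steps are exploratory.

**Step 2: an estimate rarely approaches a fixed affine hull.** Fix a nonempty set $\mathcal L$ of $r$ treatments and $i\notin\mathcal L$. Let $\mathcal N$ be the normal space of $\operatorname{aff}\{\theta_k:k\in\mathcal L\}$, of dimension $d-r+1$, and let $P$ be the orthogonal projection onto $\mathcal N$. Put $D_t=P(\hat\theta_{i,t}-\theta_k)$, which is the same for every $k\in\mathcal L$.

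Let $\tau$ be the first time at which one of (G1)–(G3) fails or $\mathcal L_t\not\subset\mathcal L$, truncated at $n$. We show that, for $0<\alpha<d-r+1$ and $\delta>0$,
$$\Pr\Big(\min_{t<\tau}|D_t|\le\delta\Big)\le L\delta^\alpha.\tag{A.2}$$

Set $w_t=1$ if $\mathcal L_t$ is empty or has changed during the last $\ell^{17}$ steps, and $w_t=u_t$ otherwise. Since $u_t=1$ when $\mathcal L_t$ is empty,
$$\sum_{t<\tau}w_t\le W:=(K+2)\ell^{17}.$$

Let $t<\tau$ and $V=V_{i,t}$. All assignments to $i$ so far were exploratory, so the eigenvalues of $V$ lie in $[c,2\ell^7]$. If $T_{t+1}=i$, then
$$D_{t+1}=D_t+\xi U,\qquad U=PV^{-1}X_{t+1},\qquad\xi=\frac{\sigma\varepsilon_{t+1}-e_{t+1}}{1+h_{t+1}}.$$
Restrict to the event $\{T_{t+1}=i,\ |X_{t+1}|\le\ell,\ |\varepsilon_{t+1}|\le\ell\}$, on which $|U|,|\xi|\le L$. We claim that, given $\Im_t$, the restricted law of $(U,\xi)$ has density at most $Lw_t$ on $\mathcal N\times\mathbb R$. Given $X_{t+1}$, the density of $\xi$ is at most $L$, so only $U$ needs attention.

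If $w_t=1$, condition on the component of $X_{t+1}$ orthogonal to $\mathcal N$. The restriction of $PV^{-1}$ to $\mathcal N$ has singular values at least $\ell^{-7}/2$, and the claim follows.

In the other case, each $k\in\mathcal L_t$ has received all but $\ell^5$ of the patients in $B_k$ during the last $\ell^{17}$ steps. By (G1) and (G2), $|\hat\theta_{k,t}-\theta_k|\le C\ell^{-15/2}$. Let $P'$ project onto the normal space of $\operatorname{aff}\{\hat\theta_{k,t}:k\in\mathcal L_t\}$. Since $\mathcal L_t\subset\mathcal L$, every unit vector $v\in\mathcal N$ satisfies
$$|P'v-v|\le C\ell^{-15/2},\qquad v^\top V^{-1}P'v\ge\ell^{-7}/4.$$
So $PV^{-1}$ maps $\mathcal N'=P'\mathcal N$ onto $\mathcal N$ with singular values at least $\ell^{-7}/4$.

Condition on the component of $X_{t+1}$ orthogonal to $\mathcal N'$. The estimates of the treatments in $\mathcal L_t$ agree as functions on $\mathcal N'$. Hence the corresponding section of $\Omega_{i,t}$ is a half-space of $\mathcal N'$, or is full or empty. At any point of a half-space with norm at most $\ell$, the normal density is at most $C\ell$ times the probability of that half-space. Integrating over the conditioning and using (3.1) bounds the density of $U$ by $L\Pr(Z\in\Omega_{i,t})\le Lu_t$. This proves the claim.

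Since $\alpha<\dim\mathcal N$, setting $b=\min(\alpha,1)/2$ we have
$$\int_{|U|\le L}|D+\xi U|^{-\alpha}\,dU\le L\max(|D|,|\xi|)^{-\alpha}\le L|D|^{-(\alpha-b)}|\xi|^{-b}.$$
Put $\Psi_t=|D_t|^{-\alpha}\mathbf 1\{t<\tau\}$. Integrating over $\xi$ and using Young's inequality gives, for $t<\tau$,
$$E[\Psi_{t+1}\mid\Im_t]\le\Psi_t+Lw_t\Psi_t^{1-b/\alpha}\le\Psi_t+w_t(\Psi_t/W+L_1),$$
where $L_1$ is a fixed power of $\ell$. Therefore
$$(\Psi_t+WL_1)\prod_{s<t\wedge\tau}(1+w_s/W)^{-1}$$
is a nonnegative supermartingale. The product is at least $\exp(-1)$, and $E\Psi_0\le C$ because $D_0$ is nondegenerate normal. The maximal inequality yields (A.2).

**Step 3: failure to learn forces a close approach.** Suppose that (G1)–(G3) hold. If $\mathcal L_{\lfloor n/2\rfloor}$ contains every treatment, then every later patient in $B_j$ receives $j$, and (G2) gives $\lambda_{\min}(V_{j,n})\ge cn$.

Otherwise, (G3) gives a run of at least $n/(4\ell^5)$ consecutive non-exploratory steps before time $n/2$. During this run $\mathcal L_t$ is a fixed set $\mathcal L$ of size $r$, with $1\le r\le K-1$. Choose $i\notin\mathcal L$, whose estimate is constant during the run, and let $J$ be the second half of the run. By (G1) and (G2),
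$$\lambda_{\min}(V_{k,t})\ge n/L,\qquad|\hat\theta_{k,t}-\theta_k|\le Ln^{-1/2}\qquad(k\in\mathcal L,\ t\in J).\tag{A.3}$$

If $r=1$, the challenge region is a half-space through the origin. Then $u_t\ge1/2$ on $J$, contradicting (G3).

For $r\ge2$, let $\delta_t\le C\ell$ be the distance from $\hat\theta_{i,t}$ to $\operatorname{aff}\{\hat\theta_{k,t}:k\in\mathcal L\}$. If $\delta_t>0$, let $\nu$ be the unit normal pointing towards $\hat\theta_{i,t}$. The challenge region contains every $z$ with $\nu\cdot z\ge1$ whose projection on the $r-1$ directions of the hull has norm below $\delta_t/(C\ell)$. Thus $u_t\ge(\delta_t/L)^{r-1}$, and (G3) gives
$$\sum_{t\in J}\delta_t^{\,r-1}\le L.\tag{A.4}$$

Let $r\ge3$. Some $t\in J$ has $\delta_t\le Ln^{-1/(r-1)}$. The nearest point of the hull has affine coordinates bounded by $L$, so (A.3) gives $|D_t|\le Ln^{-1/(r-1)}$. Apply (A.2) and sum over the finitely many pairs $(\mathcal L,i)$. Since
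$$\frac{d-r+1}{r-1}\ge\kappa\qquad(3\le r\le K-1),$$
these cases have total probability $O(n^{-\alpha})$ for every $\alpha<\kappa$.

**Step 4: the case $r=2$ is negligible.** The two learned estimates fluctuate too much for (A.4) to hold. We show this by a discrete version of Tanaka's formula.

Write $\mathcal L=\{1,2\}$. Let $\Pi$ project onto a fixed two-dimensional subspace containing $\theta_1-\theta_2$, and set
$$H_t=\det\big(\Pi(\hat\theta_{1,t}-\hat\theta_{i,t}),\,\Pi(\hat\theta_{2,t}-\hat\theta_{i,t})\big).$$
Then $|H_t|\le C\delta_t$. By (A.4), all but $Ln^{3/4}$ times in $J$ satisfy $|H_t|\le n^{-3/4}$.

The determinant is affine in each $\hat\theta_{k,t}$, $k=1,2$. On $J$ its gradients $m_{k,t}$ satisfy $c\le\max_k|m_{k,t}|\le L$. If $T_{t+1}=k$, then
$$\Delta H_t:=H_{t+1}-H_t=g_t(\sigma\varepsilon_{t+1}-e_{t+1}),\qquad g_t=\frac{m_{k,t}^\top V_{k,t}^{-1}X_{t+1}}{1+h_{t+1}}.$$
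By (A.3), $|g_t|\le L/n$ and $|e_{t+1}|\le Ln^{-1/2}$ on $J$.

At each time, let $k$ be the index with the larger gradient and $v_t$ the unit vector along $V_{k,t}^{-1}m_{k,t}$. The event
$$\{X_{t+1}\in B_k,\ |v_t\cdot X_{t+1}|\ge c,\ |\varepsilon_{t+1}|\ge1\}$$
has conditional probability at least $c$. By Azuma's inequality, outside a negligible event it occurs a fixed positive fraction of the time in every interval of length at least $\sqrt n$. On $J$ it implies $|\Delta H_t|\ge1/(nL)$.

The function $f(y)=(y^2+n^{-3/2})^{1/2}$ is convex, with $|f'|\le1$, and $f''(y)\ge cn^{3/4}$ for $|y|\le2n^{-3/4}$. Hence
$$\sum_{t\in J}\{f(H_{t+1})-f(H_t)-f'(H_t)\Delta H_t\}\ge c|J|\,n^{3/4}(nL)^{-2}\ge n^{-1/4}/L.\tag{A.5}$$

We now bound the left side from above. Its telescoping part is at most $Ln^{-1/2}$ by (A.3), and so is $\sum_{t\in J}|g_te_{t+1}|$. What remains is an increment of the martingale $\sigma\sum_tf'(H_t)g_t\varepsilon_{t+1}$, summed over the steps with $T_{t+1}\in\{1,2\}$ and $|g_t|\le L/n$. This martingale has conditionally normal increments with total variance at most $L/n$. Outside a negligible event, its absolute value stays below $Ln^{-1/2}$. The left side of (A.5) is therefore at most $Ln^{-1/2}$, a contradiction for large $n$. ∎

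### A.2. Proof of Theorem 3.2

Choose $i$ so that $\beta_i$ is a vertex of the convex hull of all the slopes. Then $\pi_i^*>0$. Let $\mathcal L$ consist of $r=\min(K-1,d+1)$ other treatments. In this proof $B_k$ is a closed ball on which $k$ is strictly best within $\mathcal L$, and $\eta_t=\max_{k\in\mathcal L}|\hat\theta_{k,t}-\theta_k|$.

**Step 1: the trap.** Let $z^\parallel$ be the projection of $z$ on the direction space of $\operatorname{aff}\{\beta_k:k\in\mathcal L\}$, which has dimension $r-1$. Let $\Delta$ be the convex hull of these slopes, shrunk by one half about its centroid. Then
$$\max_{k\in\mathcal L}\beta_k\cdot z-b\cdot z\ge c|z^\parallel|\qquad(b\in\Delta).$$

Consider the event that every treatment outside $\mathcal L$ has its pilot slope within $\delta$ of $\Delta$ and, in model (I), its pilot intercept below $\min_k\mu_k-1$. If $K\le d+1$, this event has probability at least $c\delta^{d+2-K}$ for $\delta\le1$. If $K\ge d+2$, we take $\delta=0$, and it has positive probability. It is independent of the other pilot estimates and of all later covariates and errors.

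On this event, the first assignment outside $\mathcal L$ can occur at step $t+1$ only if
$$c|Z_{t+1}^\parallel|+\iota\le(\delta+\eta_t)|X_{t+1}|,\tag{A.6}$$
where $\iota=1$ in model (I) and $\iota=0$ in model (H). It therefore suffices to run the greedy rule on $\mathcal L$ alone and bound from below the probability that (A.6) fails for all $t<n$.

Let $\bar u_t$ be the conditional probability of (A.6). Fix $\epsilon>0$ so small that, when $\delta,\eta_t\le\epsilon$, every patient in $B_k$ receives $k$ and fails (A.6), $\bar u_t\le1/2$, and
$$\bar u_t\le\begin{cases}0,&K\ge d+2,\\ C(\delta+\eta_t)^{K-2},&4\le K\le d+1,\text{ model (H)},\\ C\exp\{-c(\delta+\eta_t)^{-2}\},&\text{model (I)}.\end{cases}\tag{A.7}$$

**Step 2: remaining in the trap.** Let $Q$ be the law under which each covariate is conditioned to fail (A.6), the process being stopped when $\eta_t>\epsilon$. Under $Q$ the covariate density is at most twice the normal density, and on the balls it is at least the normal density. The probability we need is at least
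$$E_Q\Big[\prod_{t<n}(1-\bar u_t);\ \sup_t\eta_t\le\epsilon\Big].\tag{A.8}$$

Fix a large $t_0$. Let $\mathcal A$ be the event that $\eta_t\le\epsilon$ for $t\le t_0$, and that $|S_{k,t_0}|\le1$ and $V_{k,t_0}\succeq c_0t_0I_p$ for all $k\in\mathcal L$. Here $c_0$ is a small constant independent of $t_0$ and $\sigma$. The event $\mathcal A$ occurs if the errors are small enough and the first $t_0$ covariates cycle through small neighbourhoods of $p$ points of each ball with linearly independent regressors. So $Q(\mathcal A)\ge c$, uniformly in $\delta$.

After $t_0$, consider the martingales $S_{k,t}$ and the conditionally centred sums of $X_sX_s^\top\mathbf 1\{Z_s\in B_k\}$. Their second moments are $O(t)$. By Doob's inequality on dyadic blocks, if $t_0$ is large then all their norms stay below $t^{0.6}$ with probability at least $3/4$ given $\mathcal A$. On that event, induction gives
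$$V_{k,t}\succeq c_0tI_p/2,\qquad\eta_t\le2t^{-0.4}/c_0<\epsilon\qquad(t\ge t_0),$$
so the process is never stopped.

Also $E_Q[|S_{k,t}|^2\mid\mathcal A]\le1+C\sigma^2t$. By Markov's inequality, with probability at least $1/2$ given $\mathcal A$ we have in addition
$$\sum_{t<n}\eta_t^2\le C'+C\sigma^2\log n,$$
where $C$ does not depend on $\sigma$.

For $K\le d+1$, take $\delta=n^{-1/(K-2)}$ in model (H), and $\delta=c/\sqrt{\log n}$ with $c$ small in model (I). By (A.7), $\sum_{t<n}\bar u_t$ is bounded on the event just constructed, except that for $K=4$ in model (H) it is at most $C'+C\sigma^2\log n$. Use $1-\bar u_t\ge\exp(-2\bar u_t)$ in (A.8) and multiply by the probability of the trap. This gives the stated bounds on $q_n$.

Finally, if $i$ is not assigned then $R_n\ge\sum_{t\le n}\{\theta_i(Z_t)-\max_{k\ne i}\theta_k(Z_t)\}^+$. This sum of i.i.d. nonnegative variables exceeds $cn$ except with exponentially small probability. Hence $ER_n\ge cnq_n$ for large $n$. ∎

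### A.3. Proof of Theorem 3.1

Part (ii) follows from Theorem 3.2 by letting $n\to\infty$.

For part (i) it suffices to prove consistency. Indeed, consistency makes the conditional allocation probabilities converge to $\pi_j^*$, and the martingale strong law [6] gives $\pi_{nj}\to\pi_j^*$. Eventually every patient in $B_j$ receives $j$, so $V_{j,n}\succeq cnI_p$ and (2.2) gives $|\hat\theta_{j,n}-\theta_j|^2=O(n^{-1}\log n)$. Then (4.1) and the martingale strong law give $R_n=O(\log^2n)$.

In model (H), apply Theorem 4.1 and the Borel–Cantelli lemma along $n=2^m$. Since $V_{j,n}$ is increasing, $\liminf\lambda_{\min}(V_{j,n})/n>0$ almost surely, and (2.2) gives consistency.

In model (I) we use the Bayesian embedding of least squares [9, 13]. Fix distinct pilot estimates and draw the $\theta_j$ independently from $N(\hat\theta_{j,0},\sigma^2V_{j,0}^{-1})$. We prove consistency almost surely under this law. The normal kernel is symmetric in $\theta_j$ and $\hat\theta_{j,0}$, so integrating over the pilot estimates and applying Fubini's theorem then gives the result for almost every $\theta$.

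Almost surely $\theta$ is in general position. Given $\Im_t$, the $\theta_j$ are independent $N(\hat\theta_{j,t},\sigma^2V_{j,t}^{-1})$. Hence $\hat\theta_{j,t}$ is a martingale bounded in $L^2$, with a limit that we write as $\theta_j+\phi_j$. For $s\le t$,
$$E\big[(\hat\theta_{j,t}-\theta_j)^\top V_{j,s}(\hat\theta_{j,t}-\theta_j)\big]\le p\sigma^2.$$
Let $t\to\infty$ by Fatou's lemma, and then $s\to\infty$ by monotone convergence. This shows that $\sum_t\phi_{T_t}(Z_t)^2<\infty$, so
$$\phi_{T_t}(Z_t)\to0\qquad\text{a.s.}\tag{A.9}$$
Let $\mathcal L=\{j:\phi_j=0\}$ and suppose that it omits some treatment. In what follows, constants may depend on the sample path.

**Step 1: the form of a wrong limit.** Slabs form a Glivenko–Cantelli class. So (A.9) implies that only $o(n)$ of the first $n$ patients are assigned outside $\mathcal L$. In particular $\mathcal L$ is nonempty, and each $k\in\mathcal L$ receives all but $o(n)$ of the patients in $B_k$. By (2.2),
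$$|\hat\theta_{k,t}-\theta_k|\,|X_{t+1}|\to0\qquad(k\in\mathcal L).\tag{A.10}$$

For $i\notin\mathcal L$ we must have $\theta_i+\phi_i\le\max_{k\in\mathcal L}\theta_k$ on all of $\mathbb R^d$. Otherwise all patients in some ball would eventually be assigned outside $\mathcal L$. By the theorem of the alternative for linear inequalities,
$$\theta_i+\phi_i=\sum_{k\in J_i}\lambda_{ik}\theta_k-b_i,\tag{A.11}$$
where $J_i\subset\mathcal L$, the weights $\lambda_{ik}$ are positive with sum one, and $b_i\ge0$ is a constant.

For each fixed $t$, the parameter $\theta$ has a density given $\Im_t$. Since $K-1\le d$, almost surely $\nabla\hat\theta_{i,t}\notin\operatorname{aff}\{\beta_k:k\ne i\}$. Thus $\hat\theta_{i,t}$ never equals its limit (A.11), and $i$ is assigned infinitely often.

**Step 2: the treatments in $J_i$ nearly tie on the challenge region.** Put $\Gamma_{i,t}(z)=\max_{k,l\in J_i}|\hat\theta_{k,t}(z)-\hat\theta_{l,t}(z)|$. We show that for every $\epsilon>0$ there is $M$ such that, for all large $t$,
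$$\Pr(Z\in\Omega_{i,t},\ \Gamma_{i,t}(Z)>M)\le\epsilon\Pr(Z\in\Omega_{i,t}),\tag{A.12}$$
where the probabilities refer to a new covariate $Z$.

The function $g=\hat\theta_{i,t}-\max_{l\in\mathcal L}\hat\theta_{l,t}$ is concave, $\Omega_{i,t}=\{g>0\}$, and $g(0)\ge-C$. For $k\in J_i$ let
$$A_k=\Big\{z\in\Omega_{i,t}:\hat\theta_{k,t}(z)\le\max_{l\in\mathcal L}\hat\theta_{l,t}(z)-1\Big\}.$$
By affine independence there are a vector $v$ with $|v|\le C$ and a number $a$ such that $\nabla\hat\theta_{l,t}\cdot v=a+\mathbf 1\{l=k\}$ for $l\in\mathcal L$. By (A.11), $\nabla\hat\theta_{i,t}\cdot v=a+\lambda_{ik}+o(1)$. So $g(z+v)\ge\lambda_{ik}/2$ on $A_k$ for large $t$.

By concavity, for a small fixed $\tau>0$ the map $z\mapsto(1-\tau)(z+v)$ sends $A_k$ into $\Omega_{i,t}$. If $M'$ is large, this map multiplies the normal density by at least $\exp(\tau M'^2/2)$ on $\{|z|\ge M'\}$. Hence
$$\Pr(Z\in A_k,\ |Z|\ge M')\le(1-\tau)^{-d}\exp(-\tau M'^2/2)\Pr(Z\in\Omega_{i,t}).$$
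On the part of $\Omega_{i,t}$ outside these sets, either $\Gamma_{i,t}\le1$ or $|z|\le M'$. This proves (A.12).

**Step 3: contradiction.** Let $\phi_i'$ be obtained from (A.11) by replacing $\lambda_{ik}$ and $b_i$ by nearby rationals $\lambda_{ik}'$ and $b_i'$, with the weights still summing to one. For rational $s,M>0$ define
$$F_{t+1}=\bigcup_{i\notin\mathcal L}\big\{T_{t+1}=i,\ |\phi_i'(Z_{t+1})|>s,\ \Gamma_{i,t}(Z_{t+1})\le M\big\}.$$
For each fixed choice of the sets $\mathcal L,J_i$ and of the rationals, these events are adapted to $\Im_t\vee\sigma(\theta)$. There are countably many choices. So Lévy's conditional Borel–Cantelli lemma [6] holds simultaneously for all of them, and also for the events $\{T_{t+1}\notin\mathcal L\}$. We may therefore make the choice along the sample path.

Let $u_t$ be the conditional probability of $\{T_{t+1}\notin\mathcal L\}$. By Step 1, $\sum_tu_t=\infty$.

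For large $t$, and $\phi_i'$ close to $\phi_i$, Lemma 3.2 applies with $e=\phi_i'$, $a_i=\hat\theta_{i,t}-\phi_i'$ and $a_k=\hat\theta_{k,t}$. Combine it with (A.12) and (3.1). We can choose $s$ small and $M$ large, independently of the approximation, so that $F_{t+1}$ has conditional probability at least $u_t/2$ for all large $t$. Thus $F_{t+1}$ occurs infinitely often.

When it occurs with $T_{t+1}=i$, (A.10) gives
$$|(\phi_i-\phi_i')(Z_{t+1})|\le|b_i-b_i'|+\{M+o(1)\}\sum_k|\lambda_{ik}-\lambda_{ik}'|.$$
If the rationals are close enough, the right side is eventually below $s/2$. Then $|\phi_{T_t}(Z_t)|>s/2$ infinitely often, contradicting (A.9). Hence $\mathcal L$ contains every treatment. ∎
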